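# Parametric Bisubmodular Function Minimization beyond Nested Boxes: Tight Exponential Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige's principal partition of a bisubmodular function $f$ on $n$ elements arises from minimizing $f(X,Y)+w^+(X)-\lambda w^-(Y)$, where the positive vectors $w^\pm$ are fixed and $\lambda w^-\le w^+$. The least minimizers form a chain, so there are at most $n+1$ of them. We determine what replaces this bound when $w^+$ varies or the inequality fails, with $f$ and $w^-$ kept fixed.

If $w^+$ ranges over a coordinatewise chain of positive vectors, still subject to $\lambda w^-\le w^+$, the worst-case number of least minimizers is $\Theta(2^n)$. Merely rescaling $w^+$ produces $\Theta(2^n)$ different signed ring families in the worst case. If $w^+$ ranges over all positive vectors, subject to the same inequality, the worst-case number of least minimizers is exactly $(n+2)2^{n-1}$. If $w^+$ is fixed and $\lambda$ runs below a value at which $k$ coordinates violate the inequality, the worst-case number of critical values is exactly $(n-k+1)2^k-1$.

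*Keywords:* Bisubmodular function, parametric minimization, principal partition, signed ring family

*2020 MSC:* 90C27, 90C31, 05D05

## 1. Introduction

The theory of principal partitions rests on the fact that the minimizers of a submodular function move monotonically when a multiple of a positive vector is subtracted from it (see [4, 10]). Fujishige [5] carried this theory over to bisubmodular functions. Given such a function $f$ on an $n$-element set $V$ and positive vectors $w^+,w^-$, he considered the minimization of

$$f(X,Y)+w^+(X)-\lambda w^-(Y) \tag{1}$$

over pairs of disjoint subsets of $V$. He showed that the minimizers for all $\lambda$ with $\lambda w^-\le w^+$ form a single signed ring family $\mathcal L^*$. He also showed that at most $n$ critical values lie below the largest such $\lambda$.

This formulation has two restrictions. The parameter acts on $w^-$ only, and it stops at the threshold where the added terms cease to be bisubmodular. Together they mean that the boxes $[\lambda w^-,w^+]$ are nonempty and nested. We ask how much of the bound survives when either restriction is removed. There are $3^n$ pairs $(X,Y)$, and we obtain the following worst-case counts.

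1. If $w^+$ moves along a coordinatewise chain and $\lambda w^-\le w^+$, the number of least minimizers is $\Theta(2^n)$. The multiples of a single vector already give $2^{n+1}-1$ of them, and as many different families $\mathcal L^*$.
2. If $w^+$ is an arbitrary positive vector and $\lambda w^-\le w^+$, the number is exactly $(n+2)2^{n-1}$.
3. If $w^+$ is fixed and $\lambda<\Lambda$, where $\Lambda w^-(v)>w^+(v)$ for exactly $k$ elements $v$, the number of critical values is exactly $(n-k+1)2^k-1$.

One explicit function gives the lower bounds in the first two statements. The main difficulty is to show that no example does better in the first statement, up to a constant factor. The usual monotonicity argument shows that minimizers with a common $X$ or a common $Y$ are nested, but this allows families of size $\Omega(\sqrt n\,2^n)$. We close the gap with a property that has no submodular counterpart: the weights of the elements on which two minimizers have opposite signs determine which of the two has the smaller parameter.

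Section 2 fixes the notation, and Section 3 proves these two properties. The example is constructed in Section 4, and the matching upper bound is proved in Section 5. Section 6 treats parameters beyond the threshold. Earlier work is discussed in Section 7 and the remaining questions in Section 8.

## 2. Definitions and Preliminaries

Let $V=\{1,\dots,n\}$. A *signed set* is a pair $A=(X_A,Y_A)$ of disjoint subsets of $V$, and $3^V$ denotes the set of all signed sets. An element outside $X_A\cup Y_A$ is a *zero* of $A$. We write $A\sqsubseteq B$ if $X_A\subseteq X_B$ and $Y_A\subseteq Y_B$. Put

$$C(A,B)=(X_A\cap Y_B)\cup(Y_A\cap X_B).$$

We say that $A$ and $B$ *conflict* if this set is nonempty. For $C\subseteq V$ let $A-C=(X_A\setminus C,\,Y_A\setminus C)$, and define

$$A\sqcap B=(X_A\cap X_B,\,Y_A\cap Y_B),\qquad A\sqcup B=\big((X_A\cup X_B)\setminus C(A,B),\ (Y_A\cup Y_B)\setminus C(A,B)\big).$$

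A function $f:3^V\to\mathbb R$ is *bisubmodular* if $f(A)+f(B)\ge f(A\sqcap B)+f(A\sqcup B)$ for all $A,B$ (see [2]). A family closed under $\sqcap$ and $\sqcup$ is a *signed ring family*.

From now on we write $u$ for $w^+$ and $w$ for $w^-$. Both are positive vectors, and $w(S)=\sum_{v\in S}w(v)$. The objective function (1) becomes

$$F_{u,\lambda}(X,Y)=f(X,Y)+u(X)-\lambda w(Y).$$

Comparing the contributions of each element shows that $F=F_{u,\lambda}$ satisfies

$$F(A)+F(B)-F(A\sqcap B)-F(A\sqcup B)\ \ge\ u(C)-\lambda w(C),\qquad C=C(A,B). \tag{2}$$

Call $(u,\lambda)$ *admissible* if $\lambda w\le u$. In that case $F_{u,\lambda}$ is bisubmodular, so its minimizers form a signed ring family $\mathcal L(u,\lambda)$. This family has a least element with respect to $\sqsubseteq$, which we call the *least minimizer*. Let $\mathcal L^*(u)$ be the union of the families $\mathcal L(u,\lambda)$ over all $\lambda$ for which $(u,\lambda)$ is admissible.

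**Theorem 2.1** ([5, Theorem 3.2]). *Let $(u,\lambda_1)$ and $(u,\lambda_2)$ be admissible with $\lambda_1<\lambda_2$, and let $A_i\in\mathcal L(u,\lambda_i)$ for $i=1,2$. Then $A_1\sqcap A_2\in\mathcal L(u,\lambda_1)$ and $A_1\sqcup A_2\in\mathcal L(u,\lambda_2)$.*

For fixed $f,w$ and a set $\mathcal U$ of positive vectors, let $\mathcal M(\mathcal U)$ be the set of least minimizers for all admissible pairs $(u,\lambda)$ with $u\in\mathcal U$. By Theorem 2.1, $\mathcal M(\{u\})$ is totally ordered by $\sqsubseteq$, so it has at most $n+1$ members. We call $\mathcal U$ a *chain* if any two of its vectors are comparable coordinatewise.

We need the following elementary consequence of bisubmodularity.

**Lemma 2.2.** *For any $A,B\in3^V$ and $C=C(A,B)$ we have $f(A)+f(B)\ge f(A-C)+f(B-C)$.*

(Proof) Put $J=A\sqcup B$. Then $A\sqcap J=A-C$ and $B\sqcap J=B-C$. The signed sets $A\sqcup J$ and $B\sqcup J$ agree with $J$ outside $C$ and have opposite signs on $C$. Hence

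$$\begin{aligned}
f(A)+f(J)&\ge f(A-C)+f(A\sqcup J),\\
f(B)+f(J)&\ge f(B-C)+f(B\sqcup J),\\
f(A\sqcup J)+f(B\sqcup J)&\ge 2f(J).
\end{aligned}$$

Adding these three inequalities proves the lemma. □

## 3. Two Properties of Least Minimizers

For each $A\in\mathcal M(\mathcal U)$ fix an admissible pair $(u_A,\lambda_A)$ with $u_A\in\mathcal U$ whose least minimizer is $A$. Put $F_A=F_{u_A,\lambda_A}$. The first property follows from the standard monotonicity argument (cf. [10]).

**Lemma 3.1.** *Two members $A,B$ of $\mathcal M(\mathcal U)$ are comparable with respect to $\sqsubseteq$ in each of the following cases:*

(a) $X_A=X_B$;

(b) *$Y_A=Y_B$ and $\mathcal U$ is a chain.*

(Proof) In both cases $A$ and $B$ do not conflict. Hence the bisubmodularity of $f$ gives

$$\begin{aligned}
F_A(A\sqcap B)+F_B(A\sqcup B)\le{}& F_A(A)+F_B(B)\\
&+(u_B-u_A)(X_A\setminus X_B)+(\lambda_A-\lambda_B)\,w(Y_A\setminus Y_B).
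\end{aligned}$$

We may assume $\lambda_A\le\lambda_B$ in case (a), and $u_B\le u_A$ in case (b). Then the second line is nonpositive, so $A\sqcap B$ minimizes $F_A$. Since $A$ is the least minimizer, $A\sqsubseteq B$. □

**Corollary 3.2.** *For every set $\mathcal U$ of positive vectors, $|\mathcal M(\mathcal U)|\le(n+2)2^{n-1}$.*

(Proof) By Lemma 3.1(a), each $X\subseteq V$ is the first component of at most $n-|X|+1$ members. Sum over $X$. □

To state the second property, define

$$\kappa(A,B)=w(X_A\cap Y_B)-w(Y_A\cap X_B).$$

**Lemma 3.3.** *If $A,B\in\mathcal M(\mathcal U)$ conflict, then $(\lambda_B-\lambda_A)\,\kappa(A,B)>0$.*

(Proof) Put $C_1=X_A\cap Y_B$, $C_2=Y_A\cap X_B$ and $C=C_1\cup C_2\ne\emptyset$. Since $A$ and $B$ are least minimizers, $F_A(A)<F_A(A-C)$ and $F_B(B)<F_B(B-C)$. Adding these inequalities and using Lemma 2.2, we get

$$u_A(C_1)-\lambda_Aw(C_2)+u_B(C_2)-\lambda_Bw(C_1)<0.$$

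By admissibility, $u_A(C_1)\ge\lambda_Aw(C_1)$ and $u_B(C_2)\ge\lambda_Bw(C_2)$. It follows that $(\lambda_A-\lambda_B)(w(C_1)-w(C_2))<0$. □

In particular, $\kappa(A,B)>0$ implies $\lambda_A<\lambda_B$. So $\kappa$ cannot be positive on all consecutive pairs of a cyclic sequence in $\mathcal M(\mathcal U)$.

## 4. An Extremal Bisubmodular Function

In this section we identify $(X,Y)$ with the vector $x\in\{0,\pm1\}^n$ that is $1$ on $X$, $-1$ on $Y$, and $0$ elsewhere. Put $w(j)=w_j=3^{j-1}$. For $0\le m\le n$ define

$$g_m(x)=\sum_{j\le m}w_j|x_j|+2\sum_{i<j\le m}w_iw_j\,|x_i+x_j|,\qquad G_m(x;t)=g_m(x)+t\sum_{j\le m}w_jx_j .$$

Our example is

$$f(x)=G_n(x;-3^n). \tag{3}$$

This function is bisubmodular. Indeed, $(x\sqcap y)+(x\sqcup y)=x+y$, so linear functions satisfy the bisubmodular inequality with equality. Next let $a(x)$ be $x_j$ or $x_i+x_j$. Since $x\sqcap y\sqsubseteq x\sqcup y$, we have $a(x\sqcap y)\,a(x\sqcup y)\ge0$. Therefore

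$$|a(x\sqcap y)|+|a(x\sqcup y)|=|a(x)+a(y)|\le|a(x)|+|a(y)|.$$

Because $2(w_1+\dots+w_m)=3^m-1$, changing $x_j$ by one unit changes $g_m$ by at most

$$w_j(3^m-2w_j)\qquad(1\le j\le m). \tag{4}$$

The next lemma shows that the signs of the heavy coordinates can be prescribed freely. Their only effect on the light coordinates is to shift the parameter.

**Lemma 4.1.** *Let $0\le m\le n$, $\sigma_{m+1},\dots,\sigma_n\in\{\pm1\}$ and $|t_m|\le3^m-1$. Put $t_j=t_{j-1}-2\sigma_jw_j$ for $j>m$. Then $|t_n|\le3^n-1$. Moreover, for any fixed $x_1,\dots,x_m$, the function $G_n(x;t_n)$ is minimized over the remaining coordinates only by $x_j=\sigma_j$ $(j>m)$. The minimum is $G_m(x;t_m)$ plus a constant independent of $x_1,\dots,x_m$.*

(Proof) By induction, $|t_j|\le3^j-1$ for all $j\ge m$. Hence $\sigma_jt_j\le-w_j-1$ for $j>m$.

Fix $j>m$ and $x_1,\dots,x_{j-1}$. Moving $x_j$ one unit towards $\sigma_j$ decreases the linear part of $G_j(x;t_j)$ by at least $w_j(w_j+1)$. By (4), it increases $g_j$ by at most $w_j^2$. So $x_j=\sigma_j$ is the unique best choice. For this choice $|x_i+x_j|=1+\sigma_jx_i$, and hence

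$$G_j(x;t_j)=G_{j-1}(x;\,t_j+2\sigma_jw_j)+\text{const}=G_{j-1}(x;t_{j-1})+\text{const}.$$

Apply this for $j=n,n-1,\dots,m+1$. □

**Theorem 4.2.** *The function* (3) *and the vector $w$ above have the following properties.*

(a) *For $\mathcal U=\{\mu w\mid\mu>0\}$ we have $|\mathcal M(\mathcal U)|\ge2^{n+1}-1$, and at least $2^{n+1}-1$ of the families $\mathcal L^*(\mu w)$ are different.*

(b) *If $\mathcal U$ consists of all positive vectors, then $|\mathcal M(\mathcal U)|=(n+2)2^{n-1}$. Thus Corollary 3.2 is best possible.*

(Proof) Given the data of Lemma 4.1, put $\lambda=t_n+3^n>0$. Then $(\lambda w,\lambda)$ is admissible and $F_{\lambda w,\lambda}(x)=G_n(x;t_n)$.

(a) Take $t_m=0$. Since $g_m$ is positive unless $x_1=\dots=x_m=0$, the unique minimizer is

$$A=(0,\dots,0,\sigma_{m+1},\dots,\sigma_n).$$

There are $\sum_{m=0}^n2^{n-m}=2^{n+1}-1$ such vectors.

Here $\lambda$ is the largest admissible parameter for $u=\lambda w$. Hence Theorem 2.1 gives $B\sqcup A=A$, that is, $B\sqsubseteq A$, for every $B\in\mathcal L^*(\lambda w)$. So these families have different greatest elements.

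(b) Let $X\subseteq V$, and let $Y$ consist of the $l$ largest elements of $V\setminus X$, where $0\le l\le n-|X|$. There are $(n+2)2^{n-1}$ such pairs. Choose $m$ such that $Y\subseteq\{m+1,\dots,n\}\subseteq X\cup Y$, and let $\sigma_j$ be the sign of $j$ in $(X,Y)$ for $j>m$. Take $t_m=1-3^m$.

Define $u$ by increasing $\lambda w$ by a large amount on $N=\{1,\dots,m\}\setminus X$. Then $(u,\lambda)$ is admissible, and minimizing $F_{u,\lambda}$ amounts to minimizing $G_n(x;t_n)$ subject to $x_j\le0$ for $j\in N$.

By (4), $G_m(x;t_m)$ is strictly decreasing in each of $x_1,\dots,x_m$. So every minimizer has these coordinates at their upper bounds. By Lemma 4.1, the unique minimizer is $(X,Y)$. □

## 5. The Upper Bound for a Chain of Vectors

We now show that Theorem 4.2(a) is optimal up to a constant factor.

**Theorem 5.1.** *There is an absolute constant $c$ such that $|\mathcal M(\mathcal U)|\le c\,2^n$ for every bisubmodular function $f$, every positive vector $w$, and every chain $\mathcal U$ of positive vectors.*

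Lemma 3.1 alone cannot give this bound. Partition $2^V$ into $\binom n{\lfloor n/2\rfloor}$ chains, and take all pairs $(X,V\setminus X')$ with $X\subseteq X'$ in the same chain. This family satisfies both conclusions of Lemma 3.1. By the Cauchy–Schwarz inequality it has at least $4^n/\big(2\binom n{\lfloor n/2\rfloor}\big)=\Omega(\sqrt n\,2^n)$ members.

Our plan is to charge a minimizer $A$ to a set $X_A\cup\{v\}$, where $v$ is an element that enters $Y$ next. Lemma 3.3 will show that few sets are charged twice through a heavy element.

Write $\mathcal M=\mathcal M(\mathcal U)$. Renumber $V$ so that $w(1)\le\dots\le w(n)$, and put $V_r=\{1,\dots,r\}$. By Lemma 3.1, the members of $\mathcal M$ with a given first component are totally ordered. If $A$ is not the greatest among them, let $A^\uparrow$ be the next one and put

$$p(A)=\min\,(Y_{A^\uparrow}\setminus Y_A).$$

Otherwise put $p(A)=0$. For different members with the same first component, the sets $Y_{A^\uparrow}\setminus Y_A$ are disjoint. Hence $(X_A,p(A))$ determines $A$. Define $q(A)$ in the same way with the two components interchanged, so that $(Y_A,q(A))$ determines $A$.

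We use Hoeffding's inequality [7] in the form

$$\sum_{i\le2r/5}\binom ri\le2^re^{-r/50}. \tag{21}$$

Call $A\in\mathcal M$ *$r$-thin* if $p(A)\le r$, $q(A)\le r$, and $A$ has more than $r/5$ zeros in $V_r$.

**Lemma 5.2.** *For $1\le r\le n$, at most $2(r+1)e^{-r/50}\,2^n$ members of $\mathcal M$ are $r$-thin.*

(Proof) If $A$ is $r$-thin, then $X_A$ or $Y_A$ has fewer than $2r/5$ elements in $V_r$. By (21), at most $e^{-r/50}2^n$ subsets of $V$ have this property. Each of them is the first component of at most $r+1$ members with $p\le r$, and the second component of at most $r+1$ members with $q\le r$. □

For $p(A)\ge1$ put $S(A)=X_A\cup\{p(A)\}$. Note that $(S(A),p(A))$ determines $A$. For $1\le s<r\le n$, call $S\subseteq V$ an *$(s,r)$-collision* if there are $A,B\in\mathcal M$ such that

$$S(A)=S(B)=S,\qquad p(A)=s,\qquad p(B)=r,$$

and each of $A,B$ has at most $r/5$ zeros in $V_r$.

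**Lemma 5.3.** *There are at most $(2r+1)e^{-r/50}\,2^n$ $(s,r)$-collisions.*

(Proof) For a collision $S$, let $Z$ be the set of elements of $V_r$ that are zeros of $A$ or of $B$. Then $|Z|\le2r/5$. Since $X_A=S\setminus\{s\}$ and $X_B=S\setminus\{r\}$, we have $S\cap Z=\{s,r\}$. Associate with $S$ the triple

$$\Big(Z,\ \ S\setminus V_r,\ \ \big\lfloor 2w(S\cap V_r)/w(r)\big\rfloor\Big).$$

The last entry lies in $\{0,\dots,2r\}$. By (21), there are at most $2^re^{-r/50}\cdot2^{n-r}\cdot(2r+1)$ triples. It therefore suffices to show that the triple determines $S$.

Suppose that two different collisions $S_1,S_2$ have the same triple. Then they differ only inside $V_r\setminus Z$, and $\delta=w(S_1)-w(S_2)$ satisfies $|\delta|<w(r)/2$. Let $A_i,B_i$ be the members belonging to $S_i$. The signs of the elements $s$ and $r$ are as follows.

| | $A_i$ | $A_i^\uparrow$ | $B_i$ | $B_i^\uparrow$ |
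|---|---|---|---|---|
| $s$ | $0$ | $-$ | $+$ | $+$ |
| $r$ | $+$ | $+$ | $0$ | $-$ |

Outside $\{s,r\}$, the first component of each of these four members agrees with $S_i$. None of them has a zero in $V_r\setminus Z$. Hence, outside $\{s,r\}$, two members with the same index do not conflict, while two members with different indices conflict exactly on $(S_1\setminus S_2)\cup(S_2\setminus S_1)$. Using the table, we obtain

$$\begin{aligned}
\kappa(A_1^\uparrow,A_2)&=\delta, & \kappa(A_2,B_1^\uparrow)&=w(r)-\delta,\\
\kappa(B_1^\uparrow,B_2)&=\delta, & \kappa(B_2,A_1^\uparrow)&=w(s)-\delta,\\
\kappa(B_2,A_2^\uparrow)&=w(s), & \kappa(A_2^\uparrow,B_1^\uparrow)&=w(r)-w(s)-\delta.
\end{aligned}$$

Since $B_1^\uparrow$ and $B_2$ conflict, Lemma 3.3 gives $\delta\ne0$. By interchanging the indices if necessary, we may assume $\delta>0$.

If $\delta<w(s)$, then $\kappa$ is positive along the cycle

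$$A_1^\uparrow,\ A_2,\ B_1^\uparrow,\ B_2,\ A_1^\uparrow.$$

If $\delta\ge w(s)$, then $w(s)+\delta\le2\delta<w(r)$, and $\kappa$ is positive along the cycle

$$B_1^\uparrow,\ B_2,\ A_2^\uparrow,\ B_1^\uparrow.$$

Both cases contradict Lemma 3.3. □

(Proof of Theorem 5.1) Put $\mathcal M'=\{A\in\mathcal M\mid p(A)\ge q(A)\}$. At most $2^n$ members of $\mathcal M'$ have $p(A)=0$. Group the others according to $S(A)$, and set aside the member with the smallest $p$ in each group. This accounts for at most $2^n$ further members.

Let $B$ be a remaining member, and put $r=p(B)$. There is an $A\in\mathcal M'$ with $S(A)=S(B)$ and $1\le p(A)<r$. All of $p(A),q(A),p(B),q(B)$ are at most $r$. So either $S(B)$ equals $S(T)$ for an $r$-thin member $T\in\{A,B\}$, or $S(B)$ is an $(s,r)$-collision for some $s<r$. For fixed $r$, the set $S(B)$ determines $B$. Lemmas 5.2 and 5.3 therefore give

$$|\mathcal M'|\le2^n\Big(2+\sum_{r\ge1}\big(2(r+1)+r(2r+1)\big)e^{-r/50}\Big),$$

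and the series converges.

We have used only the conclusions of Lemmas 3.1 and 3.3. These remain true if every $(X_A,Y_A)$ is replaced by $(Y_A,X_A)$ and every $\lambda_A$ by $-\lambda_A$. This replacement interchanges $p$ and $q$, so the same bound holds for the members with $q(A)\ge p(A)$. □

**Corollary 5.4.** *For fixed $f$ and positive vectors $u,w$, the number of different signed ring families $\mathcal L^*(\mu u)$ with $\mu>0$ is $O(2^n)$. This order is attained.*

(Proof) The minimum of $F_{\mu u,\lambda}$ is a concave piecewise linear function on the convex region $\{(\mu,\lambda)\mid\mu>0,\ \lambda w\le\mu u\}$. At an interior point of one of its linear pieces, the gradient is $(u(X),-w(Y))$, where $(X,Y)$ is the least minimizer. By Theorem 5.1 there are $O(2^n)$ pieces.

By Euler's formula, the resulting planar subdivision has $O(2^n)$ faces of all dimensions. The set of minimizers is constant on the relative interior of each face. Each relative interior projects onto an interval of the $\mu$-axis, and $\mathcal L^*(\mu u)$ is determined by which of these intervals contain $\mu$. This proves the upper bound. The lower bound is Theorem 4.2(a). □

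## 6. Parameters beyond the Threshold

We now fix $u$ and drop admissibility. Put $\varphi(\lambda)=\min_{A\in3^V}F_{u,\lambda}(A)$, and call the breakpoints of this concave function *critical values*. Below the threshold they are the critical values of [5].

**Theorem 6.1.** *Let $u,w$ be positive vectors and $\Lambda\in\mathbb R$. Put $K=\{v\in V\mid\Lambda w(v)>u(v)\}$ and $k=|K|$.*

(a) *For every bisubmodular $f$, at most $(n-k+1)2^k-1$ critical values are smaller than $\Lambda$.*

(b) *If the subset sums of $w$ are distinct, then for every $\delta>0$ there is a bisubmodular $f$ with $(n-k+1)2^k-1$ critical values in $(\Lambda-\delta,\Lambda)$.*

(c) *A deterministic algorithm that computes $\varphi(\Lambda)$ for every bisubmodular $f$, given by an evaluation oracle, makes at least $(n-k+1)2^k$ evaluations in the worst case.*

(Proof) (a) Let $\lambda_1<\lambda_2<\Lambda$, and let $A_i=(X_i,Y_i)$ minimize $F_i=F_{u,\lambda_i}$. Suppose that $Y_1\cap K=Y_2\cap K$. Then $C(A_1,A_2)$ is disjoint from $K$, so (2) applied to $F_2$ gives

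$$F_1(A_1)+F_2(A_2)\ge F_1(A_1\sqcap A_2)+F_2(A_1\sqcup A_2)+(\lambda_2-\lambda_1)\,w(Y_1\setminus Y_2).$$

Hence $Y_1\subseteq Y_2$. Choose one minimizer at an interior point of each linear piece of $\varphi$ on $(-\infty,\Lambda)$. Their sets $Y$ are distinct because the slopes are distinct. At most $n-k+1$ of them have the same intersection with $K$, so there are at most $(n-k+1)2^k$ pieces.

For (b) and (c), write $V\setminus K=\{v_1,\dots,v_{n-k}\}$. Put

$$y_i=\sqrt{k+i}-\sqrt{k+i-1},\qquad d_v=\tfrac12\big(\Lambda w(v)-u(v)\big)\quad(v\in K).$$

Choose $\eta>0$ smaller than every $d_v$, and define

$$b(v)=-\tfrac12\big(u(v)+\Lambda w(v)\big)\quad(v\in K),\qquad b(v_i)=\eta y_i-\Lambda w(v_i),$$

$$f_0(X,Y)=\eta\sqrt{|X|+|Y|}+b(X)-b(Y).$$

Write $|A|=|X_A|+|Y_A|$. If $A$ and $B$ are incomparable, then $|A\sqcap B|<\min(|A|,|B|)$ and $|A\sqcap B|+|A\sqcup B|\le|A|+|B|$. Since the square root is increasing and strictly concave, $f_0$ satisfies the bisubmodular inequality strictly on such pairs. On comparable pairs the inequality is an identity for every function. Hence every sufficiently small perturbation of $f_0$ is bisubmodular.

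For $f=f_0$ and $\lambda=\Lambda$, the objective function is

$$\Phi(X,Y)=\eta\sqrt{|X|+|Y|}-\sum_{v\in K\cap(X\cup Y)}d_v-\eta\sum_{v_i\in Y}y_i+\sum_{v_i\in X}\big(\eta y_i+u(v_i)-\Lambda w(v_i)\big).$$

A minimizer has no zero in $K$, because $d_v>\eta$. It satisfies $X\subseteq K$, because the terms of the last sum are positive. Since $y_1>y_2>\cdots$ and $y_1+\dots+y_j=\sqrt{k+j}-\sqrt k$, the set of minimizers of $\Phi$ is

$$\mathcal T=\big\{(K\setminus S,\ S\cup\{v_1,\dots,v_j\})\ \big|\ S\subseteq K,\ 0\le j\le n-k\big\}.$$

It has $(n-k+1)2^k$ members, and their second components are distinct.

(b) Put $h=w(V)+1$ and $f(X,Y)=f_0(X,Y)+\varepsilon(w(Y)-h)^2$ for a small $\varepsilon>0$. For $(X_0,Y_0)\in\mathcal T$ take $\lambda=\Lambda-2\varepsilon(h-w(Y_0))$. Then

$$F_{u,\lambda}(X,Y)=\Phi(X,Y)+\varepsilon\big(w(Y)-w(Y_0)\big)^2+\text{const},$$

whose unique minimizer is $(X_0,Y_0)$. For small $\varepsilon$ all these parameters lie in $(\Lambda-\delta,\Lambda)$, and $\varphi$ has different slopes at them. Together with (a), this proves (b).

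(c) Run the algorithm on $f_0$, and suppose that it does not evaluate some $T\in\mathcal T$. Slightly decreasing $f_0(T)$ gives a bisubmodular function with the same oracle answers and a smaller value of $\varphi(\Lambda)$. So every member of $\mathcal T$ must be evaluated. □

For example, let $u=w$ have distinct subset sums. Then at most $n$ critical values lie below the threshold $1$, but $2^n-1$ of them can lie in an arbitrarily short interval just above it.

The factor $2^k$ in (c) is of the right size. For each $S\subseteq K$, the signed sets with $X\cap S=Y\cap(K\setminus S)=\emptyset$ form a signed ring family, on which $F_{u,\Lambda}$ is bisubmodular by (2). These $2^k$ families cover $3^V$, so $2^k$ bisubmodular minimizations suffice.

## 7. Historical Notes

### 7.1. One parameter

Nested minimizers for monotone parametric problems go back to the theory of principal partitions [4] and to Topkis [10]. Gallo, Grigoriadis and Tarjan [6] exploited them for minimum cuts. Carstensen [3] showed that without monotonicity a parametric network problem can have exponentially many breakpoints. A recent exponential example for polymatroids appears in [8].

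The doubling recursion of Lemma 4.1 follows the general pattern of Zadeh's bad networks [11]. The feature specific to bisubmodular functions is that the single term $|x_i+x_j|$ shifts the parameter in opposite directions for the two signs of $x_j$. One new element therefore suffices to double the number of minimizers.

### 7.2. Two parameters

The closest earlier result is due to Allman, Lo and McCormick [1]. They showed that in a source-sink monotone minimum cut problem with two parameters, every cut can be the unique minimum cut for some parameter value. Thus a second monotone parameter can make every feasible solution optimal.

Theorem 5.1 shows that the two parameters of the box $[\lambda w,\mu u]$ behave differently: only $O(2^n)$ of the $3^n$ signed sets can be least minimizers. The lower bound cannot be obtained by placing a submodular example in one orthant. Indeed, suppose that $\mathcal U$ is a chain and consider the members of $\mathcal M(\mathcal U)$ with $X\subseteq P$ and $Y\subseteq V\setminus P$ for a fixed $P$. By Lemma 3.1 there are at most $(n+1)2^{n/2}$ of them.

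### 7.3. Bisubmodular relaxations

Bisubmodular functions can take arbitrary values on the signed sets without zeros. This underlies their use as relaxations of pseudo-Boolean functions (see Kolmogorov [9]), and it is the idea behind Theorem 6.1(b) and (c). Beyond the threshold, the box term can force the elements of $K$ to be nonzero, which exposes this freedom.

## 8. Concluding Remarks

Neither restriction in Fujishige's formulation can be removed without losing the linear bound. We have determined the resulting growth exactly for arbitrary $w^+$ and for parameters beyond the threshold, and up to a constant factor when $w^+$ moves along a chain.

We have not determined that constant, and the value supplied by the proof of Theorem 5.1 is large. We know no instance in which the multiples of one vector give more than $2^{n+1}-1$ least minimizers. It is open whether this is the exact maximum.

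We have also treated the two restrictions separately. When $w^+$ varies and $\lambda$ passes the threshold as well, the proof of Lemma 3.3 no longer applies. We do not know whether the number of unique minimizers then remains $O(2^n)$ along a chain.
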